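\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Leveled Allreduce: Order-Optimal Round Counts\\ on Vertex-Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allreduce is fully bandwidth-optimal when it sends the least possible
volume, communicates only between neighbors, and loads all links equally in
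each round. If the symmetries of a network of diameter $H$ act transitively
on its directed links, the construction of Cherniavskii, Kupavskii, Mironov,
and Moiseev achieves this in $2H$ rounds. We ask how many rounds are needed
when the symmetries are only transitive on the nodes.

We answer the question, up to absolute constant factors, for every connected
vertex-transitive network. The model is multiport, with identical links,
divisible vectors, and no coding. The minimum number of rounds has order
\[
 H+\frac{H}{\log(H+1)}\log\frac1\mu .
\]
Here $\mu=1$ unless the network consists of near-cliques joined by a perfect
matching, in which case $\mu$ has a closed form. For one-hop schemes whose
bandwidth cost may exceed the optimum by a factor $1+\eps$, the same formula
holds with $\min\{1,\mu+\eps\}$ in place of $\mu$.

Our schedules overlap reduction with dissemination, and this can be
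essential. On a vertex-transitive network of $p$ nodes made of $D$-cliques
joined by a perfect matching, the best fully bandwidth-optimal reduce-scatter
followed by allgather takes exactly $2p/D$ rounds. For a Dragonfly graph with
one global link per node, this is about $2\sqrt p$, the optimum has order
$\log p$, and the diameter is three.
\end{abstract}

\section{Introduction}
Data-parallel training and many numerical solvers repeatedly sum vectors held
by all processors and return the sum to each of them. In the
$\alpha$--$\beta$ model, such an allreduce pays for the number of rounds and
for the traffic on the busiest link of each round. Once the second cost has
been brought to its lower bound, the number of rounds is all that remains to
be optimized.

Cherniavskii, Kupavskii, Mironov, and Moiseev~\cite{sp} determined this number,
$S_{\min}$, on equal-sided tori. It is $2H$ or $2H-1$, where $H$ is the
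diameter. Their algorithm, SP-allreduce, runs symmetric copies of a
breadth-first search (BFS) tree, and it is balanced whenever the directed
links form one orbit. They note that symmetry alone is insufficient when
there are several orbits, and they treat rectangular two-dimensional tori
with a specially chosen pair of trees.

Several orbits are common. Rectangular tori, most circulants, and
cube-connected cycles look the same from every node but have links of
different kinds. Does node symmetry suffice for a fully bandwidth-optimal
allreduce in $O(H)$ rounds? There are two difficulties. Shortest paths may
favor some kinds of links, so the trees must be changed without making them
deep. Then the kinds must be balanced in every round, including the first and
the last.

We show that the answer is yes outside one explicit family, and we determine
the order of $S_{\min}$ inside that family. The family consists of
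\emph{clustered} networks. Their nodes form groups of fewer than $4D/3$
nodes, where $D$ is the degree, and each node has one neighbor outside its
group. Such a network with $p$ nodes and $q$ groups has \emph{margin}
$\mu=1-(q-1)D/(p-1)$. For all other networks we put $\mu=1$.

Our algorithm, leveled allreduce, starts different chunks in different rounds
and uses trees with many leaves. A leaf can send its input early and receive
the result late. Moving these transmissions fills the links that would be
idle while the pipeline starts and drains.

\subsection{Our Contributions}
All results concern finite simple connected vertex-transitive networks with
identical links, and uncoded one-hop schemes with divisible vectors. We write
$A\asymp B$ if $A/B$ lies between two positive absolute constants. These
constants, and those in $O(\cdot)$, do not depend on the degree.
\begin{enumerate}
\item For $0\le\eps\le1$, let $S_\eps$ be the least number of rounds with
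bandwidth cost at most $1+\eps$ times its lower bound, so that
$S_0=S_{\min}$. We prove
\begin{equation}\label{eq:main}
 S_\eps\asymp H+\frac{H}{\log(H+1)}\,\log_+\frac1{\mu+\eps},
 \qquad \log_+x=\max\{0,\log x\}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular,
$S_{\min}\asymp H$ if the network is triangle-free or is a Cayley graph of an
abelian group. On the other hand, $S_{\min}$ is unbounded on networks of
diameter three.
\item On a clustered network, reduce-scatter followed by allgather needs at
least $1/(2(\mu+\eps))$ rounds, whereas \eqref{eq:main} is logarithmic in
this quantity. If the groups are cliques and $\eps=0$, its minimum is exactly
$2p/D$ (Theorem~\ref{thm:twophase}).
\item As a tool, we construct a distribution on spanning trees of depth
$O(H)$ that contains every edge with exactly the same probability
(Proposition~\ref{prop:density}).
\end{enumerate}
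The constants in our upper bound are large. The result fixes the order of
growth, and we make no claim about speed on machines of present size.

\section{Model and Background}
\subsection{Networks and schedules}
The network $G=(V,E)$ is a finite simple connected graph whose automorphism
group $\Gamma$ is transitive on $V$. It has $p$ nodes, degree $D$, and
diameter $H$. Each edge provides two directed \emph{links}, and all links can
work at once. For $D\le2$ the links form one orbit, so $H\le S_\eps\le2H$
by~\cite[Lemma~3.1]{sp}, and \eqref{eq:main} holds with $\mu=1$. From now on
$D\ge3$. Logarithms are natural.

The input vector is cut into chunks, which are reduced separately. A
transmission carries one partial aggregate of one chunk over one link, and
can be used by the recipient from the next round on. The transmissions of a
chunk form its \emph{schedule}. A \emph{causal path} is a path of
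transmissions with strictly increasing rounds. The lower bound
in~\eqref{eq:main} uses only the fact that a schedule has a causal path from
each node to each other node. We regard a \emph{scheme} as a random schedule,
where the probability of a schedule is the share of the vector that follows it.

\subsection{The \texorpdfstring{$\alpha$--$\beta$}{alpha--beta} cost}
Put $g=2(p-1)/D$, and note that $D/2\le p/g\le2D/3$. The normalized
\emph{load} of a link $e$ in round $t$ is
\[
 \ell_e(t)=\frac pg\,\E[\text{number of transmissions on $e$ in round $t$}].
\]
In the notation of~\cite{sp}, a one-hop scheme has path deficiency
$\Theta=1$. Its volume deficiency $\Psi$ and balance deficiency $\Omega$ are
given by
\[
 \Psi=\frac1{pD}\sum_{e,t}\ell_e(t),\qquad
 \Psi\Omega=\sum_t\max_e\ell_e(t).
\]
With $S$ rounds and $N$-bit vectors, it takes time
$\alpha S+\beta\frac{2N(p-1)}{pD}\Psi\Omega$. Clearly $\Omega\ge1$. Also
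$\Psi\ge1$, because a schedule has at least $2p-2$ transmissions
(see~\cite{py} and~\cite[Proposition~2.1]{sp}).

\begin{definition}
$S_\eps$ is the minimum number of rounds of a one-hop scheme with
$\Psi\Omega\le1+\eps$. The schemes with $\Psi\Omega=1$ are the \emph{fully
bandwidth-optimal} ones, and $S_{\min}=S_0$.
\end{definition}

Real probabilities cause no difficulty. Minimizing $\Psi\Omega$ over mixtures
of finitely many schedules is a rational linear program, so the shares can be
taken rational. We assume that the vector can be cut accordingly.

\subsection{Tree schedules and symmetry}
A \emph{tree schedule} uses a rooted spanning tree. Each nonroot node sends
once to its parent, after hearing from all its children. The result then
travels from the root down the same tree. A tree of depth $h$ has such a
schedule with $2h$ rounds.

A \emph{leaf} is a nonroot node without children, and a \emph{leaf link} goes
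from a leaf to its parent. The transmission sent by a leaf is \emph{initial},
and the one it receives is \emph{final}. Moving initial transmissions to
earlier rounds, or final ones to later rounds, keeps the schedule valid.

For a random rooted tree $T$, the \emph{density} of an edge $uv$ is
$(p/g)\Pr[uv\in T]$. It equals the total load on each of the two links, and
its average over the edges is $1$. The \emph{leaf density} of a link is $p/g$
times the probability that it is a leaf link. It equals the total initial
load of that link and the total final load of the reverse link.

Following~\cite{sp}, we \emph{symmetrize} a random schedule by applying a
uniformly random element of $\Gamma$. The result is \emph{invariant} under
$\Gamma$, and each load is replaced by its average over the orbit of the
link. An orbit $\mathcal O$ of links has the same number $D_{\mathcal O}$ of
links entering and leaving every node.

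\subsection{Clustered networks}
\begin{definition}[Margin]
The network is \emph{clustered} if $V$ can be partitioned into $q\ge2$
\emph{groups} of a common size $b<4D/3$ so that every node has exactly one
neighbor outside its group. Edges inside groups are \emph{local}, and the
others are \emph{global}. The \emph{margin} of a clustered network is
\[
 \mu=1-\frac{(q-1)D}{p-1}=\frac{b-D}{b}+\frac Db\cdot\frac{b-1}{p-1}.
\]
A network that is not clustered has margin $\mu=1$.
\end{definition}

Each group induces a $(D-1)$-regular graph, so $b\ge D$. Within a group, two
nonadjacent nodes have at least $2D-b>2D/3$ common neighbors, and two adjacent
nodes have at least $2D-b-2>0$. Thus a group has diameter at most two, and
every local edge lies in a triangle. No global edge does. Hence the partition
is unique and preserved by $\Gamma$, and the $p$ global links form one orbit.
The \emph{quotient}, obtained by contracting the groups, is vertex-transitive
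and has diameter at most $H$. We shall use
\begin{equation}\label{eq:mu}
 2(q-1)=g(1-\mu),\qquad \mu\ge\frac{b-D}{b},\qquad
 \mu\ge\frac{b-1}{p-1}\ge\frac2{3q}.
\end{equation}
A spanning tree needs $q-1$ global edges, which corresponds to density
$1-\mu$. So $\mu$ is the share of the global capacity that connectivity does
not already require.

\subsection{Related work}
\paragraph{Schedules on symmetric networks.}
The question and the model come from~\cite{sp}. Zhao et al.~\cite{bfb} balance
breadth-first allgather schedules by linear programming. They prove bandwidth
optimality for several families, including tori with arbitrary sides, and
obtain allreduce by concatenating reduce-scatter and allgather.
Theorem~\ref{thm:twophase} limits every such concatenation. Lu et
al.~\cite{lu} find the number of chunks needed on even square tori, and show
that waiting can lower the load when chunks are few. We know of no earlier
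bound on $S_{\min}$ in terms of $H$ for general vertex-transitive networks.

\paragraph{Throughput and pipelining.}
Tree packings give optimal throughput on general
networks~\cite{pipeline,forestcoll,dualcoll,yang}. Closest to our setting,
Yang~\cite{yang} studies a fluid model with link delay $\alpha$. There the
overhead of allreduce is at most $\Delta\alpha$, where $\Delta$ is the largest
tree diameter in an optimal packing. For long vectors it equals $\alpha$
exactly when the only tight partition is the one into single nodes. That
model does not charge for rounds. Our margin measures how nearly tight the
partition into groups is, and Proposition~\ref{prop:density} supplies an
optimal packing with $\Delta=O(H)$. Varying the sizes of the pieces along a
pipeline is a familiar device in divisible-load scheduling~\cite{bgm}.

\paragraph{Shallow trees.}
In general graphs, high connectivity and small diameter do not give good
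packings of depth $O(H)$~\cite{gk,cpt}. Lemma~\ref{lem:kruskal} adapts the
shortcutting idea of shallow-light trees~\cite{abp,kry}.
Lemma~\ref{lem:leafy} uses a small-depth form of the fact that minimum degree
three yields a spanning tree with linearly many leaves~\cite{kw}. Cliques of
size $D$ are also the known obstruction to super-edge-connectivity in
vertex-transitive graphs; see Tindell~\cite{tindell}. Our proofs do not rely
on these results.

\section{Leveled Allreduce: Construction and Balance}
\subsection{The base schedule}
Divide the rounds into consecutive \emph{epochs} of five rounds. For a
sequence $x$, let $x[i]$ be its sum over epoch $i$, and let $|x|$ be its total
sum. The following proposition is proved in Appendices~\ref{app:trees}
and~\ref{app:base}.

\begin{proposition}[Base schedule]\label{prop:base}
Let $\gamma=\mu/2688$.
\begin{enumerate}
\item[(a)] There is an invariant random tree schedule with $O(H)$ rounds in
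which every edge has density $1$ and every link has leaf density at least
$\gamma$.
\item[(b)] If $\mu\le1/200$, it can be chosen so that, in addition, every
local link $e$ has leaf density at least $1/32$ and
\begin{equation}\label{eq:sync}
 \sum_i\bigl|x_e[i]-x_*[i]\bigr|\le213\mu .
\end{equation}
Here $x_e$ is the load sequence of $e$, and $x_*$ is the common load sequence
of the global links.
\end{enumerate}
\end{proposition}

Part (a) balances the total traffic. Part (b) says that when the global links
have little movable traffic, the local links have plenty, and their loads
follow the global load closely in time.

\subsection{Construction}
The parameters are weights $w(0),\ldots,w(J-1)$ with sum $W$, and a target
load $f(t)$.
\begin{description}
\item[Step 1 (Choice of trees).] Split the vector according to the base
schedule. Suppose that it lies in rounds $1,\ldots,L$ and has loads $x_e$.
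\item[Step 2 (Staggered start).] Split each chunk again, and delay a share
$w(j)/W$ of it by $j$ rounds. The scheme now has $S=J+L-1$ rounds. Its loads
are $\ell_e=(w*x_e)/W$, where $(w*x)(t)=\sum_sw(t-s)x(s)$ and $w=0$ outside
$\{0,\ldots,J-1\}$.
\item[Step 3 (Leveling).] On each link, advance initial transmissions and
postpone final ones until the load is at most $f(t)$ in every round $t$.
\end{description}

\subsection{Per-round balance}
\begin{lemma}[Leveling]\label{lem:level}
Consider a random tree schedule in rounds $1,\ldots,S$. For each link $e$, let
$a_e$ be a part of its initial load and $z_e$ a part of its final load.
Suppose that, for all $e$ and $t$,
\[
 f(t)\ge\ell_e(t)-a_e(t),\qquad f(t)\ge\ell_e(t)-z_e(t),\qquad |f|\ge|\ell_e|.
\]
Then there is a scheme with $S$ rounds, $\Psi=1$, and $\Omega\le|f|$.
\end{lemma}
\begin{proof}
Fix $e$ and remove the traffic $a_e+z_e$. The room left below $f$ is
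$r=f-\ell_e+a_e+z_e$. By assumption, $r\ge a_e$, $r\ge z_e$, and
$|r|\ge|a_e|+|z_e|$. Pack the removed initial traffic into this room from
round $1$ forward, in its original order. Pack the removed final traffic from
round $S$ backward, latest first. The two parts do not collide, by the
inequality on totals. Since $r\ge a_e$, the initial traffic of rounds
$1,\ldots,t$ fits into those rounds for every $t$, so none of it is delayed.
Likewise no final traffic is advanced.

Realize these fractional moves by moving each transmission at random with the
corresponding probabilities. Any combination of the moves is valid, so the
links can be treated independently. The trees are unchanged, and all loads
are now at most $f$.
\end{proof}

\section{Round Complexity on Vertex-Transitive Networks}
Throughout this section, $0\le\eps\le1$ and $\nu=\mu+\eps$.

\subsection{Round guarantees}
\begin{theorem}[Leveled schedule]\label{thm:upper}
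On every connected vertex-transitive network, leveled allreduce achieves
$\Psi=\Theta=1$ and $\Omega\le1+\eps$ in
\[
 O\Bigl(H+\frac{H}{\log(H+1)}\log_+\frac1\nu\Bigr)
\]
rounds.
\end{theorem}
\begin{proof}
Take $L=CH$, where the absolute constant $C$ is a multiple of five large
enough to accommodate the base schedule. Choose $C$ and an absolute constant
$0<\mu_0\le1/200$ so that also
\begin{equation}\label{eq:constants}
 \frac{2\log L}{\sqrt L}+214\sqrt{\mu_0}\le\frac1{32}
 \qquad\text{for all }H\ge1.
\end{equation}

\emph{Case 1: $\mu>\mu_0$.} Let $S=\lceil L/\gamma\rceil=O(H)$, let
$J=S-L+1\ge(1-\gamma)S$, and take all weights equal to $1$. In the base
schedule, the noninitial traffic of a link has total at most $1-\gamma$. After
Step~2 it is therefore at most $(1-\gamma)/J\le1/S$ in each round. The same
holds for nonfinal traffic. Lemma~\ref{lem:level} with $f=1/S$ gives
$\Omega=1$.

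\emph{Case 2: $\mu\le\mu_0$.} Use Proposition~\ref{prop:base}(b). For a local
link, let $a_e$ and $z_e$ be its initial and final loads in the base schedule.
For the global links, choose common parts $a_*$ and $z_*$ of these loads with
$|a_*|=|z_*|=\gamma$, and put $n_*=x_*-a_*-z_*$. Define
\[
 \Lambda=\min\{L,1/\mu\}^{1/2},\quad \lambda=\frac{\log\Lambda}{L},\quad
 \phi=\gamma+\frac\eps2,\quad
 R=\Bigl\lceil\frac1\lambda\log\frac1\phi\Bigr\rceil,\quad J=4R+L.
\]
The weights rise geometrically, stay constant, and fall geometrically. For
$j\in\mathbb Z$, let
\[
 \widetilde w(j)=\exp\bigl(-\lambda\dist(j,[R,J-1-R])\bigr),
\]
and let $w$ be the restriction of $\widetilde w$ to $\{0,\ldots,J-1\}$. Then
$0\le\widetilde w-w\le\phi$ and $W\ge2R+L\ge S/2$. On rounds $1,\ldots,S$, set
\[
 f=\frac{w*n_*+\phi}{W},\qquad\text{so that}\qquad
 |f|=1-2\gamma+\frac{S\phi}{W}\le1+\eps .
\]
We check the pointwise conditions of Lemma~\ref{lem:level} for the delayed
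copies of the chosen parts. We give the argument for $a$; the one for $z$ is
the same. On a global link,
\[
 w*(x_*-a_*)=w*n_*+w*z_*\le w*n_*+\gamma\le Wf.
\]

For a local link $e$, fix $t$ and put $m=\max_{1\le s\le L}\widetilde w(t-s)$.
For $1\le s\le L$, the value $\widetilde w(t-s)$ is at least $m/\Lambda$, and
within an epoch it varies by at most $4\lambda m$. Let $m_i$ be its minimum on
epoch $i$. Since $|x_e|=1$, inequality~\eqref{eq:sync} gives
\[
 (\widetilde w*x_e)(t)
 \le\sum_im_ix_*[i]+(4\lambda+213\mu)m
 \le(\widetilde w*n_*)(t)+(4\lambda+214\mu)m,
\]
where the last step uses $2\gamma\le\mu$. On the other hand,
$(\widetilde w*a_e)(t)\ge m/(32\Lambda)$. We have $\mu\Lambda\le\sqrt\mu$ and
$4\lambda\Lambda\le2(\log L)/\sqrt L$, so~\eqref{eq:constants} yields
$4\lambda+214\mu\le1/(32\Lambda)$. Consequently
\[
 w*(x_e-a_e)\le\widetilde w*(x_e-a_e)\le\widetilde w*n_*\le w*n_*+\phi=Wf.
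\]
If $|f|<1$, increase $f$ until $|f|=1$. Lemma~\ref{lem:level} now gives
$\Omega\le1+\eps$.

Finally, $S\le4R+2L$ and
\[
 R\le1+2L\Bigl(\frac1{\log L}+\frac1{\log(1/\mu)}\Bigr)\log\frac1\phi .
\]
Since $\phi\ge\nu/2688\ge\mu/2688$, this is the required bound.
\end{proof}

\subsection{Optimality of leveled allreduce}
When the margin is small, almost every group must collect its inputs locally
before it uses a global link. At the start, therefore, the global links can
only follow the local ones, and balance prevents the rate from rising. It can
rise once some chunks are being disseminated, but a chunk needs a number of
rounds proportional to $H$ to get that far. We now make this precise for
arbitrary schedules.

A \emph{split} of a schedule on a clustered network consists of a group $B_0$
and a division of the transmissions into \emph{early} and \emph{late} ones,
such that
\begin{enumerate}
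\item[(i)] every node outside $B_0$ has a causal path of early transmissions
into $B_0$;
\item[(ii)] every group other than $B_0$ receives a late global transmission.
\end{enumerate}
The next lemma applies the counting argument of~\cite[Proposition~2.1]{sp} to
groups.

\begin{lemma}[Existence of a split]\label{lem:split}
Every schedule on a clustered network has a split and a round $\tau$ such that
early transmissions occur in rounds at most $\tau$, and late ones in rounds at
least $\tau$.
\end{lemma}
\begin{proof}
List the transmissions by round, breaking ties arbitrarily. Declare early the
shortest prefix for which (i) holds with some group $B_0$. Let $\tau$ be the
round of its last transmission. That transmission can only be the last step
of an early causal path. By minimality it is needed, so its recipient lies in
$B_0$.

Let $B\ne B_0$. No early causal path ending in $B$ uses the last early
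transmission. By minimality again, some node outside $B$ has no early causal
path into $B$. Take any causal path from this node to $B$, and stop it when it
first enters $B$. Its last step is global. This step is late, since otherwise
the whole path would be early.
\end{proof}

For a scheme with $S$ rounds, let $F(t)=\sum_{1\le s\le t}\max_e\ell_e(s)$.
Thus $F(t)=0$ for $t\le0$, and $F(t)=\Psi\Omega$ for $t\ge S$.

\begin{lemma}[Slow start]\label{lem:slow}
Consider a one-hop scheme with $\Psi\Omega\le1+\eps$ on a clustered network,
and fix a split of each schedule. Let $A_t$ be the event that a late
transmission occurs by round $t$. Then, for $t\ge0$,
\[
 F(t+1)\le F(t)+2\nu+\tfrac12\Pr[A_{t+1}].
\]
\end{lemma}
\begin{proof}
For one schedule, let $M(t)$ and $I(t)$ count the global and local
transmissions up to round $t$. By (i), each group other than $B_0$ sends an
early global transmission. By (ii), it receives a late one. So there are
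$q-1+X_1$ early and $q-1+X_2$ late global transmissions, with $X_1,X_2\ge0$.
Put $X=X_1+X_2$.

Call a group $B\ne B_0$ \emph{simple} if it sends exactly one early global
transmission. The remaining groups, including $B_0$, together send at most
$2X_1$ of them. Suppose that a simple group sends its transmission by round
$t+1$. By (i), each of its other $b-1$ nodes starts a causal path that leaves
the group through this transmission. Each of these nodes has therefore made a
local transmission by round $t$. Since $b\ge D$,
\begin{equation}\label{eq:count}
 M(t+1)\le\frac{I(t)}{D-1}+2X+(q-1)\mathbf 1[A_{t+1}].
\end{equation}

There are $p(D-1)$ local links, so $\E I(t)\le(D-1)gF(t)$. There are $p$
global links, so by~\eqref{eq:mu},
\[
 g(1-\mu)+\E X=\E M(S)\le gF(S)\le g(1+\eps).
\]
Hence $\E X\le g\nu$. Bounding the global traffic after round $t+1$ in the
same way, we get
\[
 \E M(t+1)\ge\E M(S)-g\bigl(F(S)-F(t+1)\bigr)\ge gF(t+1)+\E X-g\nu .
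\]
Take expectations in~\eqref{eq:count}, substitute these bounds, and use
$q-1\le g/2$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ such that, on every connected
vertex-transitive network, each uncoded one-hop scheme with
$\Psi\Omega\le1+\eps$ has
\[
 S\ge c\Bigl(H+\frac{H}{\log(H+1)}\log_+\frac1\nu\Bigr)
\]
rounds. Together with Theorem~\ref{thm:upper}, this proves~\eqref{eq:main}.
\end{theorem}
\begin{proof}
Always $S\ge H$. This suffices if $G$ is not clustered. It also suffices if
$q\le3$, since then $\mu\ge2/9$. Assume $q\ge4$, and put
$k=\max\{1,\lceil H/2\rceil-3\}$, so that $H/8\le k\le H$.

At most $p/2$ nodes lie within distance $k$ of a given group. For $k=1$, there
are at most $2b\le p/2$ of them. For $k>1$, they lie in a ball of radius
$k+2<H/2$. All balls of this radius have the same size, and two of them are
disjoint.

Use the splits of Lemma~\ref{lem:split}. By (i), each node at distance more
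than $k$ from $B_0$ transmits by round $\tau-k$. The event $A_{t+1}$ implies
$\tau\le t+1$, so on this event there are at least $p/2$ transmissions by
round $t+1-k$. The expected number of transmissions by that round is at most
$2(p-1)F(t+1-k)$. Thus $\Pr[A_{t+1}]\le4F(t+1-k)$, and Lemma~\ref{lem:slow}
gives
\[
 F(t+1)\le F(t)+2\nu+2F(t+1-k).
\]
Summing over $k$ consecutive rounds and using monotonicity, we obtain
\[
 F((i+1)k)+\nu\le(2k+1)\bigl(F(ik)+\nu\bigr)\qquad(i\ge0).
\]
Since $F(0)=0$ and $F(S)\ge1$, it follows that
$\nu(2k+1)^{\lceil S/k\rceil}\ge1$. Therefore
\[
 2S\ge S+k\ge\frac{k\log_+(1/\nu)}{\log(2k+1)}
 \ge\frac{H\log_+(1/\nu)}{16\log(H+1)}.\qedhere
\]
\end{proof}

\section{Reduce-Scatter Followed by Allgather}
Call a one-hop scheme \emph{two-phase} if there is a round $s_0$ such that
every chunk is reduced along a spanning tree by round $s_0$, and is
disseminated from its root along a spanning tree after round $s_0$. The two
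trees may differ, and the roots and the timing within each phase are
arbitrary. SP-allreduce is two-phase. Reversing all links and the order of
the rounds interchanges the phases and preserves $\Omega$.

\begin{theorem}[Two-phase schemes]\label{thm:twophase}
Let $G$ be a clustered vertex-transitive network.
\begin{enumerate}
\item[(a)] A two-phase scheme with $\Omega\le1+\eps$ has at least
$1/(2(\mu+\eps))$ rounds.
\item[(b)] If $b=D$, the minimum number of rounds of a fully bandwidth-optimal
two-phase scheme is exactly $2q=2p/D$, whereas
$S_{\min}\asymp H\log q/\log(H+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Split each schedule into its two phases, with $B_0$ the group of the root.
Lemma~\ref{lem:slow} gives $F(s_0)\le2(\mu+\eps)s_0$. The first phase has
$p-1$ transmissions, so $F(s_0)\ge1/2$. Hence $s_0\ge1/(4(\mu+\eps))$. By
reversal, the second phase satisfies the same bound.

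(b) Suppose that the dissemination has so far made $M$ global and $I$ local
transmissions. Then $1+M+I$ nodes hold the result, and they lie in at most
$1+M$ groups. The number of local transmissions in the next round is thus at
most
\[
 D(1+M)-(1+M+I)=D-1+(D-1)M-I.
\]
Balance in the earlier rounds gives $\E I=(D-1)\E M$. So the next round has at
most $D-1$ local transmissions in expectation and, by balance, at most one
global transmission. The phase needs at least $\lceil(p-1)/D\rceil=q$ rounds,
and by reversal so does the reduction.

For the construction, fix a root. Let $B_1$ be its group and $B_2$ the group
of its global neighbor. Order the other groups so that $B_{i+1}$ is adjacent
to one of $B_1,\ldots,B_{i-1}$ for $2\le i<q$. This can be done greedily,
because the quotient stays connected when $B_i$ is deleted. Indeed, a finite
connected graph has a node that is not a cut node, so a vertex-transitive one
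has no cut node.

Call the first informed node of a group its \emph{entry}. In round $i<q$, the
entry of $B_i$ informs the rest of $B_i$, and one global transmission informs
the entry of $B_{i+1}$. This transmission comes from the root if $i=1$, and
from $B_1\cup\dots\cup B_{i-1}$ otherwise. The round uses exactly
$D_{\mathcal O}$ links of each orbit $\mathcal O$. In round $q$, the last
$D-1$ nodes are informed by the entry of $B_q$ with probability $1-1/D$, and
over their global links with probability $1/D$. This uses
$D_{\mathcal O}(1-1/D)$ links of each orbit in expectation. Symmetrization
therefore balances every round. The reverse of this dissemination serves as
the reduction.

Finally, $b=D$ gives $2/(3q)\le\mu\le1/q$ and $H+1\le2q$, so~\eqref{eq:main}
reduces to the stated expression.
\end{proof}

\section{Applications to Specific Topologies}
\subsection{Networks that need only \texorpdfstring{$O(H)$}{O(H)} rounds}
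\begin{corollary}
Let $G$ be connected and vertex-transitive, with $D\ge3$. If $G$ is
triangle-free or is a Cayley graph of an abelian group, then
$S_{\min}\asymp H$. If $G$ has no clique of size $D$, then
$S_{\min}=O(H+H\log D/\log(H+1))$.
\end{corollary}
\begin{proof}
A clustered network contains triangles. In a clustered abelian Cayley graph,
the groups are the cosets of a subgroup, and the global edges come from one
generator of order two. Connectivity forces $q=2$, so $\mu\ge1/3$. A clustered
network without $D$-cliques has $b>D$, so $\mu\ge1/b>3/(4D)$. Now
apply~\eqref{eq:main}.
\end{proof}

The first statement covers all circulants and twisted tori, and cube-connected
cycles of dimension at least four.

\subsection{Networks of cliques}
Take a connected $D$-regular graph on $q$ nodes whose links form one orbit.
Replace each node by a $D$-clique, and attach each incident edge to its own
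node of the clique. The result is vertex-transitive and clustered, with $b=D$.
Starting from $K_{D+1}$, we obtain the router graph of a
Dragonfly~\cite{dragonfly} with one global port per router. Here the routers
are regarded as the computing nodes. Table~\ref{tab:examples} applies
Theorem~\ref{thm:twophase}(b) to three such families.

\begin{table}[h]
\centering
\caption{Rounds of fully bandwidth-optimal allreduce on networks of cliques.}
\label{tab:examples}
\begin{tabular}{lcccc}
\toprule
Quotient & $p$ & $H$ & $S_{\min}$ & Best two-phase scheme\\
\midrule
Complete graph (Dragonfly) & $D(D+1)$ & $3$ & $\asymp\log D$ & $2(D+1)$\\
$D$-dimensional hypercube & $D2^D$ & $\asymp D$ & $\asymp D^2/\log D$ & $2^{D+1}$\\
$n\times n$ torus & $4n^2$ & $\asymp n$ & $\asymp n$ & $2n^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For uncoded one-hop allreduce on a vertex-transitive network, the diameter and
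the margin determine the number of rounds at optimal or nearly optimal
bandwidth, up to absolute constants. Only near-cliques joined by a perfect
matching can force more than $O(H)$ rounds. When the margin is small,
separating reduction from dissemination can cost far more than the optimum.

We have not tried to minimize the constants or the number of chunks, and we
have not simulated the schedules. We also leave open the order of the best
two-phase round count when the network is not made of $D$-cliques.

\begin{thebibliography}{99}
\bibitem{sp} M.~Cherniavskii, A.~Kupavskii, G.~Mironov, and S.~Moiseev.
SP-Allreduce: Symmetric tree schedules for tori and beyond.
arXiv:2610.16387.
\bibitem{py} P.~Patarasuk and X.~Yuan. Bandwidth optimal all-reduce algorithms
for clusters of workstations. \emph{J. Parallel Distrib. Comput.} 69, 2009.
\bibitem{bfb} L.~Zhao, S.~Pal, T.~Chugh, W.~Wang, J.~Fantl, P.~Basu,
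J.~Khoury, and A.~Krishnamurthy. Efficient direct-connect topologies for
collective communications. arXiv:2202.03356.
\bibitem{lu} T.~Lu, X.~He, Q.~Yan, and X.~Tang. Chunk granularity and load
tradeoffs for AllReduce on even square tori. arXiv:2612.38332.
\bibitem{pipeline} L.~Zhao and A.~Krishnamurthy. Bandwidth optimal pipeline
schedule for collective communication. arXiv:2305.18461.
\bibitem{forestcoll} L.~Zhao et al. ForestColl: Throughput-optimal collective
communications on heterogeneous network fabrics. arXiv:2402.06787.
\bibitem{dualcoll} N.~Ballan and R.~Cohen. DualColl: Throughput-optimal
bandwidth-bound collective communications via fractional tree packing.
arXiv:2610.15704.
\bibitem{yang} R.~Yang. A theory of collective communications.
arXiv:2612.45381.
\bibitem{bgm} V.~Bharadwaj, D.~Ghose, and V.~Mani. Multi-installment load
distribution in tree networks with delays. \emph{IEEE Trans. Aerosp. Electron.
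Syst.} 31, 1995.
\bibitem{gk} M.~Ghaffari and F.~Kuhn. Distributed minimum cut approximation.
In \emph{DISC}, 2013.
\bibitem{cpt} J.~Chuzhoy, M.~Parter, and Z.~Tan. On packing low-diameter
spanning trees. arXiv:2006.07486.
\bibitem{abp} B.~Awerbuch, A.~Baratz, and D.~Peleg. Cost-sensitive analysis of
communication protocols. In \emph{PODC}, 1990.
\bibitem{kry} S.~Khuller, B.~Raghavachari, and N.~Young. Balancing minimum
spanning trees and shortest-path trees. \emph{Algorithmica} 14, 1995.
\bibitem{kw} D.~J.~Kleitman and D.~B.~West. Spanning trees with many leaves.
\emph{SIAM J. Discrete Math.} 4, 1991.
\bibitem{tindell} R.~Tindell. Connectivity of Cayley digraphs. In
\emph{Combinatorial Network Theory}, Kluwer, 1996.
\bibitem{dragonfly} J.~Kim, W.~J.~Dally, S.~Scott, and D.~Abts.
Technology-driven, highly-scalable Dragonfly topology. In \emph{ISCA}, 2008.
\end{thebibliography}

\appendix

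\section{Shallow Trees with Prescribed Densities}\label{app:trees}
\subsection{Shortening a minimum spanning tree}
\begin{lemma}\label{lem:net}
Let $o$ be a node of a connected graph on $n$ nodes, and let $k\ge1$ be an
integer. There is a set $Y$ of at most $(n-1)/k$ nodes such that every node is
within distance $k-1$ of $Y\cup\{o\}$.
\end{lemma}
\begin{proof}
Sort the nodes other than $o$ into $k$ classes by their distance from $o$
modulo $k$, and let $Y$ be a smallest class. A shortest path toward $o$ meets
$Y\cup\{o\}$ within $k-1$ steps.
\end{proof}

\begin{lemma}\label{lem:kruskal}
Let $K$ be a connected simple $d$-regular graph with $n\ge2$ nodes and diameter
$h$. Let $K_1\subset\dots\subset K_r=K$ be regular spanning subgraphs of
degrees $d_1<\dots<d_r=d$, and let $K_j$ have $\kappa_j$ components. Then $K$
has a rooted spanning tree $T$ of depth at most $4300h$ such that, for all $j$,
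\[
 |T\setminus K_j|\le\kappa_j-1+\frac{n-1}{8}\Bigl(1-\frac{d_j}{d}\Bigr).
\]
\end{lemma}
\begin{proof}
Extending spanning forests along the chain gives a spanning tree $T_0$ with
$|T_0\setminus K_j|=\kappa_j-1$ for all $j$. Fix a node $o$. We add two sets of
edges to $T_0$.

Let $i$ be the first index with $d_i>d/2$. Let $X\ni o$ be a maximal set of
nodes at pairwise distance at least three in $K_i$. Their closed neighborhoods
in $K_i$ are disjoint, so $|X|-1\le2(n-1)/d$. Apply Lemma~\ref{lem:net} to
$T_0$ with $k=64$. Join each selected node to $X$ by a path of length at most
two in $K_i$. These paths form a set $P_1\subset K_i$ of at most $(n-1)/32$
edges. In $T_0\cup P_1$, every node is within distance $65$ of $X$.

Form an auxiliary graph on $X$ by joining nodes at distance at most $131$ in
$T_0\cup P_1$. It is connected. Apply Lemma~\ref{lem:net} to it with $k=32h$,
and join each selected node to $o$ by a shortest path in $K$. These paths form
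a set $P_2$ of at most $(n-1)/(16d)$ edges. Let $T$ be a BFS tree of
$T_0\cup P_1\cup P_2$ rooted at $o$. Its depth is at most
$65+131\cdot32h+h\le4300h$.

The inequality is trivial for $j=r$. For $j<r$, put
$\delta_j=\frac{n-1}{16}(1-d_j/d)$. Since $d_j\le d-1$, we have
$|P_2|\le\delta_j$. If $j\ge i$, then $P_1\subset K_j$. If $j<i$, then
$d_j\le d/2$ and $|P_1|\le\delta_j$. In both cases
$|T\setminus K_j|\le\kappa_j-1+2\delta_j$.
\end{proof}

\subsection{Attainable densities}
\begin{proposition}[Prescribed densities]\label{prop:density}
Let $y$ be a $\Gamma$-invariant function on $E$ with average $1$ and
$y\ge7/8$. If $G$ is clustered, suppose also that $y\ge1-\mu$ on global edges.
Then $y$ is the density of an invariant random rooted spanning tree of depth
$O(H)$. In particular, this holds for $y\equiv1$.
\end{proposition}
\begin{proof}
Put $\bar y=(g/p)y$, so that $\bar y(E)=p-1$. Let $C_0$ be a sufficiently large
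absolute constant. We show that $\bar y$ is a convex combination of symmetrized
indicator vectors of trees of depth at most $C_0H$. By the separation theorem
in the space of invariant functions, it is enough to find, for each invariant
cost function $c$, such a tree $T$ with $c(T)\le\sum_{uv}c(uv)\bar y(uv)$.

Order the edge orbits so that their costs satisfy $c_1\le\dots\le c_r$. Let
$G_j$ be the spanning subgraph formed by the first $j$ orbits. Then
\[
 c(T)=c_1(p-1)+\sum_{j<r}(c_{j+1}-c_j)\,|T\setminus G_j|,
\]
and the cost of $\bar y$ has the same expansion. So it suffices to achieve
\begin{equation}\label{eq:goal}
 |T\setminus G_j|\le\bar y(E\setminus G_j)\qquad(j<r).
\end{equation}

The graph $G_j$ is regular, of some degree $d_j\ge1$. Its $\kappa_j$ components
have a common size $b_j\ge d_j+1$, and $\kappa_j-1\le(p-1)/b_j$. Put
$u_j=(p-1)(1-d_j/D)$. The hypothesis $y\ge7/8$ gives
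$\bar y(E\setminus G_j)\ge\frac78u_j$. We claim that
\begin{equation}\label{eq:slack}
 \kappa_j-1\le\tfrac34u_j,
\end{equation}
unless $G$ is clustered and $G_j$ consists of its local edges.

If $d_j\le D-2$, then $(d_j+1)(D-d_j)\ge2(D-1)\ge4D/3$, which
gives~\eqref{eq:slack}. If $d_j=D-1$, then~\eqref{eq:slack} holds when
$\kappa_j=1$ or $b_j\ge4D/3$. In the remaining case, $E\setminus G_j$ is a
perfect matching and a single orbit. One of its edges joins different
components of $G_j$, and hence all of them do. These components are then the
groups of a clustered network. This proves the claim.

If the exception does not occur, Lemma~\ref{lem:kruskal} for $G$ gives
$|T\setminus G_j|\le\frac34u_j+\frac18u_j$, and~\eqref{eq:goal} follows.

Otherwise $G_{r-1}$ consists of the local edges. Apply
Lemma~\ref{lem:kruskal} inside each group, to the chain induced by
$G_1,\ldots,G_{r-1}$. The groups have diameter at most two, so the resulting
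trees have bounded diameter. Join them by $q-1$ global edges along a BFS tree
of the quotient. This gives a tree $T$ of depth $O(H)$. For $j=r-1$,
\[
 |T\setminus G_j|=q-1=(1-\mu)u_j\le\bar y(E\setminus G_j).
\]
For $j<r-1$, summing over the groups and using~\eqref{eq:slack} gives
\[
 |T\setminus G_j|\le(q-1)+(\kappa_j-q)+\frac{p-q}{8}\Bigl(1-\frac{d_j}{D-1}\Bigr)
 \le\kappa_j-1+\frac{u_j}{8}\le\frac78u_j .\qedhere
\]
\end{proof}

\section{Construction of the Base Schedule}\label{app:base}
\subsection{Leaves on every link}
\begin{lemma}\label{lem:leafy}
There is an invariant random rooted spanning tree of depth $O(H)$ with density
at most $6$ on every edge and leaf density at least $1/56$ on every link.
\end{lemma}
\begin{proof}
Draw a tree of density $1$ from Proposition~\ref{prop:density}. Let every node
add the edges to three distinct uniformly random neighbors. The resulting graph
$K$ has minimum degree at least three and diameter $O(H)$. It contains each
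edge with probability at most $g/p+6/D$.

Let $X$ be a maximal set of nodes at pairwise distance at least three in $K$.
Attach all $K$-neighbors of each $x\in X$ to $x$. Attach each remaining node,
by an edge of $K$, to one of those neighbors. This gives a forest of depth at
most two, in which at least half of the nodes outside $X$ are leaves. Contract
its components in $K$, take a BFS tree of the contracted graph, and add the
corresponding $|X|-1$ edges to the forest. Root the resulting tree in $X$. Its
depth is $O(H)$.

This tree has at least $(p-|X|)/2-2|X|$ leaves. It also has at least $|X|$
leaves, because the nodes of $X$ have degree at least three. One of these two
numbers is at least $p/7$. After symmetrization, each node is therefore a leaf
with probability at least $1/7$, and the bound on edge probabilities still
holds.

Mark each leaf independently with probability $1/2$. Each marked leaf picks a
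uniformly random neighbor in $G$, and takes it as its new parent if it is
unmarked. The result is a tree, its depth has grown by at most one, and marked
nodes are still leaves. A given link is now a leaf link with probability at
least $\frac17\cdot\frac12\cdot\frac1D\cdot\frac12=\frac1{28D}$. A given edge
is present with probability at most $g/p+7/D$. The claims follow from
$D/2\le p/g\le2D/3$.
\end{proof}

\subsection{Synchronizing local and global traffic}
\begin{lemma}\label{lem:hub}
A clustered network has an invariant random tree schedule with $O(H)$ rounds in
which global edges have density $1-\mu$, and every local link $e$ has leaf
density at least $1/16$ and satisfies $\sum_i|x_e[i]-x_*[i]|\le11\mu$.
\end{lemma}
\begin{proof}
Take a BFS tree of the quotient, of depth $h\le H$, and represent each of its
edges by one global edge. The \emph{exit} of a nonroot group is its endpoint of
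the edge to its parent group. In the root group, any fixed node serves as the
exit and as the root of the whole tree.

In each group, choose a uniformly random node as the \emph{hub}, and join it to
its $D-1$ local neighbors. Join each of the other $b-D$ nodes to a uniformly
random common local neighbor of that node and the hub. The tree inside the
group has diameter at most four.

A group at depth $i$ works in epoch $h-i+1$. It reduces to its exit in the
first four rounds, and if $i>0$ the exit sends in the fifth. The dissemination
reverses these transmissions, with round $t$ mapped to round $10(h+1)+1-t$.
This map takes epochs to epochs. Finally, symmetrize. The tree has $q-1$ global
edges, so their density is $1-\mu$.

\emph{Loads.} Fix a local orbit $\mathcal O$ and, before symmetrization, a
group with exit $v$. Let $Z$ be the number of links of $\mathcal O$ used by the
reduction inside the group. We claim that
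\begin{equation}\label{eq:Z}
 |\E Z-D_{\mathcal O}|\le4\mu D_{\mathcal O}.
\end{equation}
First orient the tree of the group toward the hub. The links entering the hub
contribute exactly $D_{\mathcal O}$. A given link attaches a nonneighbor of the
hub with probability at most $\frac{b-D}{b}\cdot\frac1{2D-b}\le\frac{3\mu}{2D}$.
The group has $bD_{\mathcal O}$ links of $\mathcal O$, so these attachments
contribute at most $2\mu D_{\mathcal O}$ in expectation.

Now reverse the path from $v$ to the hub. If the hub $u$ is adjacent to $v$,
this replaces $v\to u$ by $u\to v$. Exactly $D_{\mathcal O}$ choices of $u$
remove a link of $\mathcal O$, and exactly $D_{\mathcal O}$ choices add one, so
these changes cancel in expectation. The hub is at distance two from $v$ with
probability $(b-D)/b\le\mu$, and then the count changes by at most two. Since
$D_{\mathcal O}\ge1$, this proves~\eqref{eq:Z}.

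After symmetrization, each group thus contributes between $(1-4\mu)/g$ and
$(1+4\mu)/g$ to the load of each link of $\mathcal O$ during its epoch. Each
nonroot group contributes $1/g$ to each global link in the same epoch. The
epochs of the reduction therefore add at most $(4\mu q+1)/g$ to
$\sum_i|x_e[i]-x_*[i]|$. Since $g\ge q$ and $1/q\le3\mu/2$, this is at most
$11\mu/2$. The same argument for the reverse orbit covers the dissemination.

\emph{Leaves.} At least $p-2q\ge p/3$ nodes are neither the root nor an
endpoint of a chosen global edge. Let $v'$ be such a node and $u$ one of its
local neighbors. With probability $1/b$, the hub is $u$. Given this, another
node attaches to $v'$ with probability at most $(b-D)/(2D-b)<1/2$. So $v'\to u$
is a leaf link with probability at least $1/(2b)$. After symmetrization, every
local link is a leaf link with probability at least $1/(6b)\ge1/(8D)$. Its leaf
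density is at least $1/16$.
\end{proof}

\subsection{Mixing the trees}
\begin{proof}[Proof of Proposition~\ref{prop:base}]
Let $y_1\le6$ be the density from Lemma~\ref{lem:leafy}. In both parts we use
that random tree with probability $\sigma=\mu/48$. This gives every link leaf
density at least $\sigma/56=\gamma$. Trees with no specified timing are
scheduled level by level.

(a) The invariant function $y=(1-\sigma y_1)/(1-\sigma)$ has average $1$ and is
at least $1-6\sigma=1-\mu/8$. Proposition~\ref{prop:density} realizes it. Using
this random tree with the remaining probability makes all densities equal to
$1$.

(b) Let $y_2$ be the density from Lemma~\ref{lem:hub}. It equals $1-\mu$ on
global edges, and hence lies between $1-12\mu$ and $1+10\mu$ on local edges.
Put $\theta=88\mu$ and $\omega=1-\sigma-\theta$, so that
$\omega\ge1-89\mu>1/2$. Define
\[
 y=\frac{1-\sigma y_1-\omega y_2}{\theta}.
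\]
This function is invariant and has average $1$. On local edges,
\[
 \theta y\ge1-6\sigma-(1-\theta)(1+10\mu)\ge\theta-11\mu=\tfrac78\theta .
\]
On global edges,
\[
 \theta y\ge1-6\sigma-(1-\theta)(1-\mu)\ge\theta(1-\mu)\ge\tfrac78\theta .
\]
So Proposition~\ref{prop:density} realizes $y$. Mix the schedules of densities
$y_1$, $y_2$, and $y$ with probabilities $\sigma$, $\omega$, and $\theta$. All
densities are then $1$, and local links have leaf density at least
$\omega/16\ge1/32$.

On any link, the first and third components together have total load
$1-\omega y_2\le1-(1-89\mu)(1-12\mu)\le101\mu$. They add at most $202\mu$ to
the sum in~\eqref{eq:sync}, and the second component adds at most $11\mu$.
\end{proof}

\end{document}
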